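\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Rank-Dependent Convergence for $\ell_1$ and $\ell_\infty$ Regression\\ via Monotone Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ene and Vladu showed that the $\ell_\infty$ or $\ell_1$ norm can be minimized subject to $Ax=b$, $A\in\R^{n\times m}$, within a factor $1+\eps$ by solving $\otil(m^{1/3}/\eps^{2/3}+1/\eps^2)$ weighted least squares problems. For $\ell_\infty$ regression, later work replaced $m$ by the number of unknowns. For $\ell_1$ regression with $k$ unknowns, which is dual to $\ell_\infty$ minimization under about $k$ constraints, the known route to a $k^{1/3}$ bound is row sampling, and it costs $k^{1/3}/\eps^{4/3}$ solves.

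We give one randomized algorithm that solves both problems of Ene and Vladu with $\otil((h/\eps)^{1/3}+1/\eps)$ solves. Here $h$ is the largest number of columns that one column basis of $A$ can have outside another. It is at most $\min\{n,m-n\}$ when $A$ has full row rank, and it can be constant while $n$ and $m-n$ are both of order $m$. The result extends to sums and maxima of Euclidean norms.

In particular, $\ell_1$ regression with $k$ unknowns and $\ell_\infty$ minimization under $k$ constraints take $\otil((k/\eps)^{1/3})$ solves for all $\eps\ge k^{-1/2}$. This gains a factor $1/\eps$ over sampling, and it reaches the $\otil(\sqrt k)$ interior point bound only at the end of this range.
\end{abstract}

\section{Introduction}

Weighted least squares is the basic subroutine of most fast algorithms for $\ell_\infty$ and $\ell_1$ regression, and the number of calls to it is the usual measure of their cost. Building on Christiano et al.~\cite{CKMST} and Chin et al.~\cite{CMMP}, Ene and Vladu~\cite{EV} considered
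\[
\min_{x:Ax=b}\|x\|_\infty\qquad\text{and}\qquad\min_{x:Ax=b}\|x\|_1,\qquad A\in\R^{n\times m}.
\]
They proved that an iteratively reweighted least squares method (IRLS) solves either problem to relative accuracy $\eps$ in $O(m^{1/3}\log(1/\eps)/\eps^{2/3}+\log m/\eps^2)$ iterations.

Often $m$ is far larger than the number of constraints, or than the number of degrees of freedom. Up to a shift of $k$ by one, the four resulting problems form two dual pairs:
\begin{itemize}
\item[(I)] $\ell_\infty$ minimization under $k$ constraints, such as undirected maximum flow on $k$ vertices, and $\ell_1$ regression with $k$ unknowns, also called least absolute deviations;
\item[(II)] $\ell_\infty$ regression with $k$ unknowns, and $\ell_1$ minimization under $k$ constraints, also called basis pursuit.
\end{itemize}
For pair (II), Lewis weights allow one to replace $m^{1/3}$ by $k^{1/3}$~\cite{JLS,ENV}. They can be computed once at the start, because the leverage score bounds that they provide survive any later increase of the weights. In pair (I) the monotonicity goes the other way. Raising the weight of one coordinate moves leverage onto the others, so a reweighting method destroys the bounds it started with.

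In this paper we show that these bounds can be repaired during the run, at a cost proportional to the reweighting that damaged them. This gives our main application, a bound of $\otil((k/\eps)^{1/3})$ for pair (I) when $\eps\ge k^{-1/2}$.\footnote{The notation $\otil$ hides powers of $\log(m/\eps)$.} The algorithm also accepts inputs in which some coordinates behave as in (I) and the rest as in (II). As a result, its cost is governed by a parameter that can be much smaller than both $n$ and $m-n$.

\subsection{Main Theorem}

We allow the $m$ coordinates to be grouped into blocks. The $i$th block of $x$ is $x_i$, its Euclidean length is $|x_i|$, and
\[
\|x\|_\infty=\max_i|x_i|,\qquad \|x\|_1=\sum_i|x_i|.
\]
Blocks of size one give the usual norms. For a set $F$ of columns let $A_F$ be the corresponding submatrix, and define the \emph{hybrid rank}
\begin{equation}\label{eq:h}
h(A)=\min_F\ \bigl\{2\rank A_F+(m-|F|)-\rank A\bigr\},
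\end{equation}
where $F$ ranges over unions of blocks. Taking $F$ full or empty shows that
\[
h(A)\le\min\{\rank A,\ m-\rank A\}.
\]
For blocks of size one, the matroid union theorem identifies $h(A)$ with the maximum of $|B_1\setminus B_2|$ over column bases $B_1,B_2$. In this form the quantity comes from circuit theory~\cite{KK}. We use only \eqref{eq:h}.

\begin{theorem}\label{thm:main}
There is a randomized algorithm which, given $A\in\R^{n\times m}$, a nonzero $b\in\im A$, and $\eps\in(0,1]$, performs either of the following tasks.
\begin{enumerate}
\item It finds $x$ with $Ax=b$ and $\|x\|_\infty\le(1+\eps)\min_{Ax'=b}\|x'\|_\infty$.
\item It finds $x$ with $Ax=b$ and $\|x\|_1\le(1+\eps)\min_{Ax'=b}\|x'\|_1$.
\end{enumerate}
It also returns a dual vector that certifies the approximation factor. With probability at least $1-\eps/(2m)$ it stops after solving
\[
O\!\left(\left(\Bigl(\frac{h(A)}{\eps}\Bigr)^{1/3}+\frac1\eps\right)\log^7\frac{2m}{\eps}\right)
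\]
linear systems in matrices $ADA^\top$ with $D$ positive and diagonal. The remaining work per system is $O(1)$ multiplications by $A$ and $A^\top$, and $O(m)$ scalar operations. The algorithm does not need to know $h(A)$.
\end{theorem}

We work in exact arithmetic, and count a Gaussian sample or a root of a cubic as one scalar operation. The decision problems of \cite{EV} are solved by comparing the output with the target value.

For an input outside both pairs, take $A=[K\ \ I]$ where $K\in\R^{n\times n}$ has rank $k$. The second task is then $\min_z\|z\|_1+\|Kz-b\|_1$. There are $n$ constraints and $n$ degrees of freedom, yet choosing $F$ to be the columns of $K$ gives $h(A)\le2k$.

\subsection{Relation to Previous Reweighting and Interior Point Methods}

Carmon et al.~\cite{CJJ} solved $\ell_\infty$ regression with $\otil(m^{1/3}/\eps^{2/3})$ systems. Jambulapati, Liu and Sidford~\cite{JLS} replaced $m$ by the number of unknowns. Ene, Nguyen and Vladu~\cite{ENV} obtained the same dependence on the dimension with an IRLS method, and Manoj and Patel~\cite{MP} treated maxima of Euclidean norms. The rank-dependent bounds in these three papers concern pair (II).

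For pair (I), the only earlier way we know to obtain $k^{1/3}$ for a general matrix is to sample $\otil(k/\eps^2)$ rows~\cite{CP} and substitute this number for $m$. The interior point method of Lee and Sidford~\cite{LS} needs $\otil(\sqrt k)$ systems for either pair. For sums of Euclidean norms in $k$ unknowns, Manoj and Ovsiankin~\cite{MO} obtained $\otil(\sqrt k/\eps)$ by sampling blocks.

The table lists the best earlier bounds known to us. It omits logarithms and credits a bound for one member of a dual pair to both.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Earlier work & This paper, for $\eps\ge k^{-1/2}$\\
\midrule
Pair (I) & $\min\{m^{1/3}\eps^{-2/3},\ k^{1/3}\eps^{-4/3},\ k^{1/2}\}$ & $k^{1/3}\eps^{-1/3}$\\
Pair (II) & $\min\{k^{1/3}\eps^{-2/3},\ k^{1/2}\}$ & $k^{1/3}\eps^{-1/3}$\\
Any $A$ with $h(A)\le k$ & none stated in terms of $h(A)$ & $k^{1/3}\eps^{-1/3}$\\
\bottomrule
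\end{tabular}
\end{center}

For example, in pair (I) with large $m$ and $\eps=k^{-1/8}$, the count drops from $k^{1/2}$ to $k^{3/8}$.

The theorem does not improve every regime. For the two pairs with $\eps<k^{-1/2}$, the bound of \cite{LS} remains better. For constant $\eps$ and $h(A)=\Theta(m)$, the bound of \cite{EV} is better by logarithmic factors. Our method also differs from theirs in using randomness and in changing the right-hand sides of its systems.

Several of our tools come from earlier work. The basic step is the predictor--corrector multiplier step of Chen and Teboulle~\cite{CT}. Raising resistances on congested coordinates, and paying for this with an energy, is due to \cite{CKMST,EV}. Weighting a barrier by leverage scores follows \cite{LS}. We choose the weights with variants of the fixed point iterations of \cite{CCLY} and \cite{CP}, and we estimate scores as in \cite{SS}. Log-determinants are used to sum leverage scores in \cite{CMP}. The new ingredients are the repair of the scores (Lemma~\ref{lem:repair}), the count of shortened steps (Lemma~\ref{lem:conv}), and the choice of barrier weights before the slacks are known (Lemma~\ref{lem:weights}).

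\section{Preliminaries}

\subsection{Basic Notation}

\paragraph{Blocks and weights.}
Block $i$ has size $m_i$. A weight vector has one positive entry per block, and arithmetic on weight vectors is entrywise. For a weight vector $r$, the product $rx$ scales block $i$ of $x$ by $r_i$. We put $\ip{x}{x'}_r=\ip{rx}{x'}$ and $\|x\|_r^2=\ip{x}{x}_r$. Let $\cB=\{x:\|x\|_\infty\le1\}$. The \emph{slack} of $x$ is $s_i(x)=1-|x_i|^2$, a concave function of $x$.

\paragraph{Subspaces.}
We fix a subspace $U\subseteq\R^m$, its orthogonal complement $V$, and a vector $c\notin U$. By duality,
\begin{equation}\label{eq:opt}
\OPT:=\max_{x\in V\cap\cB}\ip{c}{x}=\min_{y\in c+U}\|y\|_1>0.
\end{equation}
We often use that $\ip{y}{x}=\ip{c}{x}$ for $x\in V$ and $y\in c+U$.

The \emph{cost} of a partition $E_U\cup E_V$ of the blocks is $\dim U|_{E_U}+\dim V|_{E_V}$, where $|_E$ denotes projection onto the coordinates of the blocks in $E$. Until Section~\ref{sec:opt} we fix a partition, and an integer $d$ with $1\le d=O(m)$ that is at least its cost. In pair (I) all blocks can be put in $E_U$, and in pair (II) all can be put in $E_V$.

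\paragraph{Projections.}
For a weight vector $r$, whose entries we call resistances, let
\[
P_rv=\arg\min\{\|e\|_r:\ e-v\in V\}.
\]
This is the projection onto $r^{-1}U$ along $V$, and it is orthogonal for $\ip{\cdot}{\cdot}_r$. Hence $\Pi_r=r^{1/2}P_rr^{-1/2}$ is the Euclidean projector onto $r^{-1/2}U$, and $I-\Pi_r$ is the Euclidean projector onto $r^{1/2}V$.

\paragraph{Scores.}
Writing $(\cdot)_{ii}$ for the $i$th diagonal block, define
\[
\sigma_i(r)=\tr(\Pi_r)_{ii}\quad(i\in E_U),\qquad\qquad
\sigma_i(r)=\tr(I-\Pi_r)_{ii}\quad(i\in E_V).
\]
An \emph{estimate} is a vector $\hat\sigma(r)$ with $\sigma(r)/2\le\hat\sigma(r)\le2\sigma(r)$. We assume that estimates are available, and explain in Section~\ref{sec:opt} how to compute them. We call $r$ \emph{flat for} $s$ if
\begin{equation}\label{eq:flat}
r_is_i^2\ge\max\{32\,\sigma_i(r),\,1/m\}\qquad\text{for all }i.
\end{equation}

\paragraph{Parameters.}
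We make no attempt to optimize constants or logarithms. Set
\begin{gather*}
\xi=\eps/32,\qquad J=16+\lceil\log_2(md)\rceil,\qquad N=2J,\qquad \Gamma=2^{24}N^3d/\xi,\\
B=\max\{\Gamma^{1/3},100/\xi\},\qquad L=12+\lceil\log_2(mB)\rceil,\qquad T=64LB.
\end{gather*}

\subsection{Proof Technique}

Suppose that we have a point of $V\cap\cB$ with slacks $s\ge\xi$, and want to halve its duality gap. We generate points $z\in\cB$ that need not lie in $V$, and add up their errors $P_rz$. If the total error on block $i$ is at most $LBs_i$ after total step length $T$, then the average error is a small fraction of the slack and can be removed.

The multiplier of the method is $re$, where $e$ is the part of the accumulated error that has not been set aside. When $|e_i|$ exceeds $Bs_i$, we double $r_i$ and set half of $e_i$ aside. This leaves the multiplier unchanged and lowers the energy $\|e\|_r^2$. A block is doubled only logarithmically many times, so its total error is small provided that no single step adds more than $Bs_i$ to it. We shorten steps to enforce this.

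When $r$ is flat, a shortened step dissipates about $B^2$ units of energy on average. About $\Gamma$ units are available, so the number of steps is $\otil(B+\Gamma/B^2)$. Doubling can spoil flatness on $E_U$, and we restore it by further doublings. Convexity of a log-determinant shows that these add at most twice as much weight as the doublings caused by errors.

It remains to make $\Gamma$ small. It bounds the squared $r$-distance to the optimum. Flat resistances have the form $w/s^2$ with $\sum_iw_i\approx d$, which suggests $\Gamma\approx d/\eps^2$. If the current point is roughly central for a barrier with the same weights $w$, then one factor $1/s$ is free, and $\Gamma\approx d/\eps$. The weights and the point depend on each other. We resolve this by averaging over $N$ rounds in which they are updated alternately.

\subsection{Approximate Solutions and Certificates}

We prove Theorem~\ref{thm:main} in the following form.

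\begin{theorem}\label{thm:sub}
Let $h$ be the least cost of a partition. There is a randomized algorithm that returns $x\in V\cap\cB$ and $y\in c+U$ with $\|y\|_1\le(1+\eps)\ip{c}{x}$. With probability at least $1-\eps/(2m)$ it evaluates $O(((h/\eps)^{1/3}+1/\eps)\log^7(2m/\eps))$ projections $P_rv$, with $O(m)$ further operations for each.
\end{theorem}

The expression minimized in \eqref{eq:h} equals $\dim(\im A^\top)|_F+\dim(\ker A)|_{F^c}$. Indeed, the first term is $\rank A_F$ and the second is $\dim\ker A-\dim\ker A_F$.

\paragraph{$\ell_\infty$ minimization.}
Take $V=\{x:Ax\in\R b\}$ and $c=A^\top b/\ip{b}{b}$, so that $Ax=\ip{c}{x}b$ on $V$. Since $U\subseteq\im A^\top$ and $\ker A$ has codimension one in $V$, the choice $E_U=F$ gives $h\le h(A)+1$. We output $x/\ip{c}{x}$, whose norm is at most $(1+\eps)/\|y\|_1$. Every solution of $Ax'=b$ satisfies $1=\ip{y}{x'}\le\|y\|_1\|x'\|_\infty$, so $y$ certifies the factor.

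To evaluate $P_rv$, compute $r^{-1}A^\top(Ar^{-1}A^\top)^+q$ for $q=Av$ and for $q=b$. Then subtract from the first vector its $r$-orthogonal projection onto the second.

\paragraph{$\ell_1$ minimization.}
Take $U=\ker A$ and $c=A^\top(AA^\top)^+b$. The choice $E_V=F$ gives $h=h(A)$. We output $y$, and $x$ certifies the factor by \eqref{eq:opt}. Here $P_rv=v-A^\top(ArA^\top)^+Arv$.

\paragraph{Regression.}
If the input is a design matrix $Q\in\R^{m\times k}$, then systems in $Q^\top DQ$ suffice. For $\min_\phi\|Q\phi-c\|_1$ take $U=\im Q$, so that $P_r=r^{-1}Q(Q^\top r^{-1}Q)^+Q^\top$. For $\min_\phi\|Q\phi-b\|_\infty$ with $b\notin\im Q$, take $V=\im Q+\R b$ and any $c\perp\im Q$ with $\ip{c}{b}=1$.

\medskip
Between phases we maintain more than a bound on the duality gap.

\begin{defn}\label{def:cert}
Let $\mu>0$. A \emph{$\mu$-certificate} is a triple $(x,y,r)$ such that $x\in V$, $s(x)\ge\xi$, $y\in c+U$, $r$ is flat for $s(x)$, and
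\begin{equation}\label{eq:cert}
\ip{y}{x'-x}+\frac{\mu}{\Gamma}\|x'-x\|_r^2\le\mu\qquad\text{for all }x'\in\cB.
\end{equation}
\end{defn}

\begin{lemma}\label{lem:gap}
A $\mu$-certificate satisfies $\|y\|_1-\ip{c}{x}\le\mu$ and $\sum_i|y_i|s_i(x)\le2\mu$.
\end{lemma}
\begin{proof}
For the first claim, drop the quadratic term in \eqref{eq:cert} and maximize over $x'$. The second follows by summing $|y_i|s_i(x)\le2|y_i|(1-|x_i|)\le2(|y_i|-\ip{y_i}{x_i})$.
\end{proof}

\section{The Algorithms}

A phase combines two routines. The first approximately centers a point for given barrier weights. The second chooses those weights.

\subsection{The Centering Algorithm}

Algorithm~\ref{alg:center} keeps the slacks $s$ of its starting point fixed, and only increases resistances. The minimization that defines $z$ splits over blocks. With $a=\kappa y_i-u_i+2r_ix_i$, the block $z_i$ is a nonnegative multiple of $a$. Its length $\theta\in[0,1)$ solves $2\kappa\tau_i\theta/(1-\theta^2)+2r_i\theta=|a|$, which is a cubic equation. An iteration therefore costs two projections, one estimate, and $O(m)$ operations.

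\begin{algorithm}[ht]
\caption{\textsc{Center}$(x^0,y,r^0,\mu,\tau)$}\label{alg:center}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $\mu$-certificate $(x^0,y,r^0)$, and weights $\tau$ with $\sum_i\tau_i\le\mu/16$.
\STATE $s=s(x^0)$, $x=x^0$, $r=r^0$, $e=0$, $\Lambda=0$, $\kappa=16\Gamma/(T\mu)$.
\STATE Let $f(z)=\kappa\bigl(-\ip{y}{z}-\sum_i\tau_i\log s_i(z)\bigr)$ on the interior of $\cB$.
\WHILE{$\Lambda<T$}
\STATE $u=r\,(e+P_rx)$.
\STATE $z=\arg\min_z\ f(z)+\ip{u}{z}+\|z-x\|_r^2$.
\STATE $p=P_rz$, \ $\rho=\max_i|p_i|/s_i$, \ $\lambda=B/\max\{B,\rho\}$.
\STATE $x\gets x+\lambda(z-x)$, \ $e\gets e+\lambda p$, \ $\Lambda\gets\Lambda+\lambda$.
\STATE Compute an estimate $\hat\sigma=\hat\sigma(r)$.
\FOR{each block $i$ with $|e_i|>Bs_i$, or with $i\in E_U$ and $\hat\sigma_i\ge r_is_i^2/4$}
\STATE $r_i\gets2r_i$, \ $e_i\gets e_i/2$.
\ENDFOR
\ENDWHILE
\STATE Let $\bar z,\bar p,\bar u$ be the averages of $z,p,u$ over the iterations, with weights $\lambda/\Lambda$.
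\STATE \textbf{return} $\bar z$, $\bar p$, and $\bar y=y-\bar u/\kappa$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
All points $x$ and $z$ lie in the interior of $\cB$. The vector $re$ stays in $U$, since it starts at zero, a step adds $\lambda rp\in U$ to it, and a doubling does not change it. Thus every $u$ lies in $U$. Also $z-p\in V$ in every iteration. Consequently
\begin{equation}\label{eq:feas}
\bar z-\bar p\in V,\qquad\bar y\in c+U.
\end{equation}
Lemma~\ref{lem:center} shows that $\bar p$ is small and that the output is nearly optimal.

\subsection{The Weight Selection Algorithm}

Algorithm~\ref{alg:weights} is interactive. In round $j$ it announces weights $w^j$, and only then receives a weight vector $S^j$. The replies may depend on the announcements in any way, as long as
\begin{equation}\label{eq:S}
\xi\le S^1\le S^2\le\dots\le S^N\le N+1\qquad\text{entrywise}.
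\end{equation}
The first half of the rounds finds a floor $\underline r$ above which the blocks of $E_V$ are flat. The second half lowers the resistances on $E_U$ toward that floor while keeping them flat.

\begin{algorithm}[ht]
\caption{\textsc{Choose-Weights}}\label{alg:weights}
\begin{algorithmic}[1]
\STATE $w^1=\ones/m$.
\FOR{$j=1,\dots,N$}
\STATE Announce $w^j$, receive $S^j$, and put $q^j=w^j/(S^j)^2$.
\IF{$j<J$}
\STATE $w^{j+1}=\hat\sigma(q^j)+\ones/m$.
\ELSE
\IF{$j=J$}
\STATE $\underline r=128\sum_{l<J}q^l$.
\STATE $r_i=\underline r_i$ for $i\in E_V$, and $r_i=\max\{\underline r_i,\,32d/(S^J_i)^2\}$ for $i\in E_U$.
\ENDIF
\STATE Call block $i$ \emph{active} whenever $r_i>\underline r_i$.
\WHILE{$W:=\sum_{i\text{ active}}r_i(S^j_i)^2>999d$}
\STATE Compute an estimate $\hat\sigma=\hat\sigma(r)$.
\STATE For all active $i$, \ $r_i\gets\max\bigl\{\underline r_i,\ \min\{r_i,\ 8\sqrt{r_i\hat\sigma_i}/S^j_i\}\bigr\}$.
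\ENDWHILE
\STATE $w^{j+1}_i=1/m+r_i(S^j_i)^2$ for active $i$, and $w^{j+1}_i=1/m$ otherwise.
\ENDIF
\ENDFOR
\STATE \textbf{return} $r$.
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
We need the output to be flat for $S^N$ and bounded by a constant multiple of $\sum_jq^j$. Both properties are proved in Lemma~\ref{lem:weights}.

\section{The Algorithm Analyses}

\subsection{The Flow/Potential Interpretation}

It helps to think of $V$ as the circulations of a graph, and of $U$ as the potential differences across its edges. Then $P_rz$ is the electrical flow with the same excesses as $z$. The score of an edge in $E_U$ is its effective resistance divided by its own resistance. Doubling the resistance of an edge while halving its flow preserves the potentials. It also raises the effective resistances of other edges, which is why Algorithm~\ref{alg:center} has a second rule for doubling.

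\subsection{Preliminaries on Leverage Scores}

The following facts are standard. They are proved in Appendix~\ref{app:scores}.

\begin{lemma}\label{lem:scores}
The scores have these properties.
\begin{enumerate}
\item[(a)] $\sum_i\sigma_i(r)\le d$, and $\sigma(\alpha r)=\sigma(r)$ for every scalar $\alpha>0$.
\item[(b)] For $i\in E_U$, the product $r_i\sigma_i(r)$ is nondecreasing in every entry of $r$. For $i\in E_V$, the ratio $\sigma_i(r)/r_i$ is nonincreasing in every entry of $r$.
\item[(c)] Suppose that $\sigma_i(r)\le r_is_i^2$, and let $v\in\R^m$. If $i\in E_U$ then $|(P_rv)_i|\le s_i\|v\|_r$. If $i\in E_V$ then $|(v-P_rv)_i|\le s_i\|v\|_r$.
\item[(d)] There is a function $\Phi(r)$, convex in $\log r$, whose derivative $\partial_i\Phi$ with respect to $\log r_i$ equals $-\sigma_i(r)$ for $i\in E_U$ and $\sigma_i(r)$ for $i\in E_V$.
\end{enumerate}
\end{lemma}

\subsection{Convergence Proof for Centering}

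Iteration $t$ of Algorithm~\ref{alg:center} starts from $x^t,e^t,r^t$ and computes $u^t,z^t,p^t,\rho_t,\lambda_t$. We abbreviate $P_t=P_{r^t}$ and set
\[
D_t^2=\|z^t-x^t\|_{r^t}^2+\|P_tx^t\|_{r^t}^2.
\]
The \emph{mass} of a doubling of block $i$ is the value of $r_is_i^2$ just before it. A doubling has \emph{type 1} if $|e_i|>Bs_i$, and \emph{type 2} otherwise. Let $M_1$ and $M_2$ be the total masses of the two types so far. All statements about the run in this subsection hold after any number of completed iterations.

\begin{lemma}\label{lem:repair}
We have $\sigma_i(r^t)\le r^t_is_i^2$ for all $i$ and $t$. Moreover, $M_2\le2M_1$.
\end{lemma}
\begin{proof}
For $i\in E_V$, flatness of $r^0$ and Lemma~\ref{lem:scores}(b) give the stronger bound $\sigma_i(r^t)\le r^t_is_i^2/32$.

For $i\in E_U$ we prove $r^t_i\sigma_i(r^t)\le(r^t_is_i)^2$ by induction on $t$. Since $r^{t+1}\le2r^t$, parts (a) and (b) of Lemma~\ref{lem:scores} show that the left side at most doubles in one iteration. If block $i$ is doubled, the right side quadruples. If it is not, then $\sigma_i(r^t)\le2\hat\sigma_i<r^t_is_i^2/2$, so there was a factor two to spare.

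For the second claim, we use convexity of $\Phi$ once at the end of each iteration and once at $r^0$. Let $(i,t)$ range over the doublings so far, and let $r$ be the current resistances. Then
\[
\ln2\sum_{(i,t)}\partial_i\Phi(r^{t+1})\ \ge\ \Phi(r)-\Phi(r^0)\ \ge\ \ln2\sum_{(i,t)}\partial_i\Phi(r^0).
\]
So the differences $\partial_i\Phi(r^{t+1})-\partial_i\Phi(r^0)$ have a nonnegative sum. Consider one doubling, of mass $\omega$. Flatness of $r^0$ gives $\sigma_i(r^0)\le\omega/32$.
\begin{itemize}
\item If it has type 2, then $i\in E_U$ and $\sigma_i(r^t)\ge\omega/8$. By Lemma~\ref{lem:scores}(b), $\sigma_i(r^{t+1})\ge\omega/16$. The difference is at most $-\omega/32$.
\item If it has type 1 and $i\in E_U$, the difference is at most $\sigma_i(r^0)\le\omega/32$.
\item If it has type 1 and $i\in E_V$, the difference is at most $\sigma_i(r^{t+1})\le2\omega/32$.
\end{itemize}
Summing gives $0\le M_1/16-M_2/32$.
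\end{proof}

The next lemma shows that the energy released by doublings of type 1 pays for all changes of the norm.

\begin{lemma}\label{lem:energy}
For every $x'\in\cB$,
\begin{equation}\label{eq:energy}
\sum_t\lambda_t\Bigl(\ip{\nabla f(z^t)}{z^t-x'}-\ip{u^t}{x'}+\tfrac12D_t^2\Bigr)+\frac{B^2}{8}M_1\le\|x^0-x'\|_{r^0}^2.
\end{equation}
\end{lemma}
\begin{proof}
We track $\cE(x,e)=\|x-x'\|_r^2+\frac12\|e\|_r^2$. Fix an iteration and omit the index $t$. Optimality of $z$ means $\nabla f(z)+u=2r(x-z)$, so
\[
\ip{\nabla f(z)+u}{z-x'}=\|x-x'\|_r^2-\|z-x'\|_r^2-\|z-x\|_r^2.
\]
Since $u\in U$ and $z-p\in V$,
\[
\ip{u}{z}=\ip{e+Px}{p}_r=\tfrac12\|e+p\|_r^2-\tfrac12\|e\|_r^2+\tfrac12\|Px\|_r^2-\tfrac12\|P(z-x)\|_r^2.
\]
Subtract the second identity from the first, and use $\|P(z-x)\|_r\le\|z-x\|_r$. This gives
\[
\ip{\nabla f(z)}{z-x'}-\ip{u}{x'}+\tfrac12D^2\le\cE(x,e)-\cE(z,e+p).
\]
The step moves $(x,e)$ a fraction $\lambda\le1$ of the way to $(z,e+p)$. By convexity, it lowers $\cE$ by at least $\lambda$ times the right side.

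Now consider a doubling of block $i$ with mass $\omega$. It raises the first term of $\cE$ by $r_i|x_i-x'_i|^2\le4\omega/\xi^2$. It lowers the second term by $r_i|e_i|^2/4$, which is at least $B^2\omega/4$ if the doubling has type 1. By Lemma~\ref{lem:repair} and $B\ge100/\xi$, all doublings together change $\cE$ by at most
\[
12M_1/\xi^2-B^2M_1/4\le-B^2M_1/8.
\]
The lemma follows because $\cE$ starts at $\|x^0-x'\|_{r^0}^2$ and is never negative.
\end{proof}

We measure centrality by
\[
G_\tau(z,x')=\sum_i\tau_i\frac{|z_i-x'_i|^2}{s_i(z)}.
\]
This is convex in $z$, because $(a,\beta)\mapsto|a|^2/\beta$ is jointly convex and nonincreasing in $\beta>0$, and $s_i$ is concave.

\begin{lemma}\label{lem:center}
Throughout the run of Algorithm~\ref{alg:center},
\begin{equation}\label{eq:budget}
\sum_t\lambda_tD_t^2\le128\Gamma\qquad\text{and}\qquad\Bigl|\sum_t\lambda_tp^t_i\Bigr|\le LBs_i\quad\text{for all }i.
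\end{equation}
The output satisfies $|\bar p_i|\le s_i/64$ and, for all $x'\in\cB$,
\begin{equation}\label{eq:center}
\ip{\bar y}{x'}-\ip{y}{\bar z}+\tfrac1{16}\ip{y}{x'-x^0}+G_\tau(\bar z,x')\le\mu/8.
\end{equation}
\end{lemma}
\begin{proof}
For $x'\in\cB$ we have
\[
2\ip{z_i}{z_i-x'_i}=|z_i-x'_i|^2+|z_i|^2-|x'_i|^2\ge|z_i-x'_i|^2-s_i(z).
\]
Block $i$ of $\nabla f(z)$ is $\kappa(-y_i+2\tau_iz_i/s_i(z))$, and $\sum_i\tau_i\le\mu/16$. Therefore
\begin{equation}\label{eq:lin}
\ip{\nabla f(z)}{z-x'}-\ip{u}{x'}\ge\kappa\Bigl(\ip{y-u/\kappa}{x'}-\ip{y}{z}+G_\tau(z,x')-\frac{\mu}{16}\Bigr).
\end{equation}

First take $x'=x^0$. Then $\ip{u}{x^0}=0$, and $\ip{y}{z-x^0}\le\mu$ by \eqref{eq:cert}. So the right side of \eqref{eq:lin} is at least $-2\kappa\mu$. Since $\Lambda\le T+1\le2T$ at all times, \eqref{eq:energy} yields
\[
\tfrac12\sum_t\lambda_tD_t^2+\frac{B^2}{8}M_1\le4\kappa\mu T=64\Gamma.
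\]
This proves the first bound in \eqref{eq:budget}. As $\Gamma\le B^3$, it also gives $M_1+M_2\le3M_1\le1536B$.

Suppose that block $i$ has been doubled $n_i$ times. By \eqref{eq:flat}, these doublings have total mass at least $(2^{n_i}-1)/m$. Hence $2^{n_i}\le2048mB$, and $n_i\le L-1$.

Each step adds a vector of length at most $Bs_i$ to $e_i$. By induction, $|e_i|\le2Bs_i$ after each step and $|e_i|\le Bs_i$ at the end of each iteration. The sum $\sum_t\lambda_tp^t_i$ equals the current $e_i$ plus the $n_i$ halves removed by doublings, and each half has length at most $Bs_i$. This proves the second bound in \eqref{eq:budget}. At termination $\Lambda\ge T=64LB$, so $|\bar p_i|\le s_i/64$.

Finally, let $x'\in\cB$ be arbitrary. Substitute \eqref{eq:lin} into \eqref{eq:energy}, divide by $\kappa\Lambda\ge16\Gamma/\mu$, and use convexity of $G_\tau$. We get
\[
\ip{\bar y}{x'}-\ip{y}{\bar z}+G_\tau(\bar z,x')-\frac{\mu}{16}
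\le\frac{\mu}{16\Gamma}\|x^0-x'\|_{r^0}^2
\le\frac{\mu-\ip{y}{x'-x^0}}{16},
\]
where the last step is \eqref{eq:cert}. This is \eqref{eq:center}.
\end{proof}

We now count iterations. A step shortened by a block of $E_U$ dissipates energy at once. A step shortened by a block of $E_V$ need not do so, but we show that this cannot go on for long.

\begin{lemma}\label{lem:conv}
Algorithm~\ref{alg:center} stops after $O(L^3B)$ iterations.
\end{lemma}
\begin{proof}
Call iteration $t$ \emph{slow} if $\lambda_t<1$ and $D_t\le\rho_t/(1000L)$. At most $T+1$ iterations have $\lambda_t=1$. Any other iteration that is not slow has $\rho_t>B$ and
\[
\lambda_tD_t^2>\frac{B\rho_t}{(1000L)^2}>\frac{B^2}{(1000L)^2}.
\]
By \eqref{eq:budget} and $\Gamma\le B^3$, only $O(L^2B)$ iterations are not slow. It remains to rule out $3L$ consecutive slow iterations.

Let $v^t=(I-P_t)x^t$. Both $z^t$ and $x^{t+1}$ are within distance $\|z^t-x^t\|_{r^t}$ of $x^t$, so
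\begin{equation}\label{eq:small}
\|p^t\|_{r^t}\le\sqrt2D_t,\qquad\|P_tx^{t+1}\|_{r^{t+1}}\le\sqrt2\,\|P_tx^{t+1}\|_{r^t}\le2D_t.
\end{equation}
All the projections have kernel $V$, so $P_{t+1}P_t=P_{t+1}$. Direct expansion now gives
\begin{align*}
p^t+v^t&=z^t-(I-P_t)(z^t-x^t),\\
v^{t+1}-v^t&=\lambda_t(I-P_t)(z^t-x^t)+(I-P_{t+1})P_tx^{t+1}.
\end{align*}
Lemma~\ref{lem:repair} lets us apply Lemma~\ref{lem:scores}(c) at times $t$ and $t+1$. Using also $|z^t_i|\le1\le Bs_i/100$, we obtain
\begin{equation}\label{eq:track}
|p^t_i+v^t_i|\le(B/100+D_t)s_i,\qquad|v^{t+1}_i-v^t_i|\le3D_ts_i\qquad(i\in E_V).
\end{equation}
For $i\in E_U$, the same lemma applied to $p^t=P_tp^t$ gives $|p^t_i|\le\sqrt2D_ts_i$.

Suppose that the $3L$ iterations starting at $t_0$ are slow, and let $t$ be any of them. By the last bound, the maximum defining $\rho_t$ is attained in $E_V$. By \eqref{eq:track}, $|p^t_i+v^t_i|\le0.02\rho_ts_i$ on $E_V$. Hence $a_t:=\max_{i\in E_V}|v^t_i|/s_i$ satisfies $a_t\ge0.98\rho_t$, and
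\[
|v^{t+1}_i-v^t_i|\le\frac{a_ts_i}{300L}\qquad(i\in E_V).
\]
Put $b_t=\max_{i\in E_V}|v^t_i-v^{t_0}_i|/s_i$. Since $a_t\le a_{t_0}+b_t$, the quantity $a_{t_0}+b_t$ grows by a factor of at most $1+1/(300L)$ per iteration. Throughout the window, therefore, $b_t\le0.02a_{t_0}$ and $\rho_t\le(1.02/0.98)a_{t_0}$.

Let $i$ attain the maximum defining $a_{t_0}$, and let $\nu$ be the unit vector opposite to $v^{t_0}_i$. For every $t$ in the window,
\[
\ip{p^t_i}{\nu}\ge(0.98a_{t_0}-0.02\rho_t)s_i\ge0.9\rho_ts_i,\qquad\text{so}\qquad\ip{\lambda_tp^t_i}{\nu}\ge0.9Bs_i.
\]
The running sum $\sum_t\lambda_tp^t_i$ thus moves by at least $2.7LBs_i$ during the window. By \eqref{eq:budget} it can move by at most $2LBs_i$, a contradiction.
\end{proof}

\subsection{Convergence Proof for Weight Selection}

\begin{lemma}\label{lem:weights}
Suppose that the replies satisfy \eqref{eq:S}. Then Algorithm~\ref{alg:weights} computes $O(N\log(m/\xi))$ estimates, and each announcement satisfies $\sum_iw^j_i\le1000d$. The output $r$ is flat for $S^N$, and
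\begin{equation}\label{eq:dom}
r\le128\sum_{j=1}^N\frac{w^j}{(S^j)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Once $r$ is defined, it only decreases and stays at least $\underline r$. Consider an update in the while loop of round $j$. A block that is active afterwards was active before, and its new value of $r_i(S^j_i)^2$ is at most $8\sqrt{\hat\sigma_i\,r_i(S^j_i)^2}$ in terms of the old one. By Cauchy--Schwarz, the new value of $W$ is at most $8\sqrt{2dW}$. This is at most $W/2$, since $W>999d$. Active blocks have $r_i\le32d/\xi^2$, so $W\le32dm(N+1)^2/\xi^2$ always. Each loop therefore ends after $O(\log(m/\xi))$ updates.

For $j\le J$ we have $\sum_iw^j_i\le2d+1$, and for $j>J$ we have $\sum_iw^j_i\le999d+1$. In particular every $w^j_i$ lies in $[1/m,1000d]$. Since $2^{J-1}>1000md$, an entry cannot double $J-1$ times in a row. So for each block $i$, the inequality
\begin{equation}\label{eq:pigeon}
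w^{j+1}_i\le2w^j_i
\end{equation}
holds for some $j<J$, and also for some $j$ with $J<j<N$.

Let $i\in E_V$, and take $j<J$ satisfying \eqref{eq:pigeon}. Then $\sigma_i(q^j)\le4w^j_i=4q^j_i(S^j_i)^2$. Since $r\ge128q^j$, parts (a) and (b) of Lemma~\ref{lem:scores} give
\[
\frac{\sigma_i(r)}{r_i}\le\frac{\sigma_i(q^j)}{128q^j_i}\le\frac{(S^N_i)^2}{32}.
\]

For $i\in E_U$, we claim that $32r_i\sigma_i(r)\le(r_iS^j_i)^2$ holds from the moment $r$ is defined. It holds at first because $\sigma_i(r)\le d$, and it persists when $S^j$ grows. An update of $r$ cannot raise the left side, by Lemma~\ref{lem:scores}(b). If the update changes $r_i$, then the new right side is at least $64r_i\hat\sigma_i\ge32r_i\sigma_i(r)$ in terms of the old values. This proves the claim.

Every block also has $r_i(S^N_i)^2\ge q^1_i(S^1_i)^2=1/m$. Hence $r$ is flat for $S^N$.

For \eqref{eq:dom}, fix $i$ and take $j$ with $J<j<N$ satisfying \eqref{eq:pigeon}. At the end of round $j$, either $r_i=\underline r_i$, or $r_i\le w^{j+1}_i/(S^j_i)^2\le2q^j_i$. Both values are at most $128\sum_lq^l_i$, and $r_i$ does not grow afterwards.
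\end{proof}

\section{Using Phases to Reduce the Duality Gap}

A phase starts from a $\mu$-certificate $(x,y,r)$ and runs \textsc{Choose-Weights}. When $w^j$ is announced, it computes
\[
\tau^j=\frac{\mu}{16000d}\,w^j,\qquad(\bar z^j,\bar p^j,\bar y^j)=\textsc{Center}(x,y,r,\mu,\tau^j),
\]
and replies with $S^j=s(x)+\sum_{l\le j}s(\bar z^l)$. All $N$ calls start from the same certificate. The replies satisfy \eqref{eq:S}, and $\sum_i\tau^j_i\le\mu/16$ by Lemma~\ref{lem:weights}.

Let $r^\circ$ be the output of \textsc{Choose-Weights}, and let $\bar z,\bar p,\bar y$ be the uniform averages of the $N$ outputs of \textsc{Center}. The phase returns
\[
x^+=(1-\xi)\,\frac{16(\bar z-\bar p)+x}{17},\qquad y^+=\frac{16\bar y+y}{17},\qquad r^+=4N^2r^\circ.
\]

\begin{lemma}\label{lem:phase}
If $\mu\ge16\xi\,\OPT$, then $(x^+,y^+,r^+)$ is a $(\mu/2)$-certificate.
\end{lemma}
\begin{proof}
By \eqref{eq:feas}, $x^+\in V$ and $y^+\in c+U$.

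We first bound the slacks. Write $s=s(x)$ and $x^\sharp=x-16\bar p$. Lemma~\ref{lem:center} gives $|16\bar p_i|\le s_i/4$. Since $|x_i|\le1-s_i/2$,
\[
s_i(x^\sharp)\ge s_i-\frac{s_i}{2}\Bigl(1-\frac{s_i}{2}\Bigr)-\frac{s_i^2}{16}\ge\frac{s_i}{2}.
\]
So $\hat x=(16\bar z+x^\sharp)/17$ lies in $V\cap\cB$, and $x^+=(1-\xi)\hat x$. By concavity, and because $\xi\le1/32$ and $N\ge32$,
\[
s(x^+)\ge\xi+(1-\xi)\Bigl(\frac{16}{17N}\sum_js(\bar z^j)+\frac{s}{34}\Bigr)\ge\xi+\frac{S^N}{2N}.
\]
Thus $s(x^+)\ge\xi$ and $r^+s(x^+)^2\ge r^\circ(S^N)^2$. Scores are invariant under scaling, so $r^+$ is flat for $s(x^+)$.

It remains to verify \eqref{eq:cert}. Put $G(x')=\frac1N\sum_jG_{\tau^j}(\bar z^j,x')$. Averaging \eqref{eq:center} over the $N$ calls and multiplying by $16/17$ gives
\[
\ip{y^+}{x'}-\ip{y}{\hat x}-\tfrac{16}{17}\ip{y}{\bar p}+\tfrac{16}{17}G(x')\le\tfrac{2}{17}\mu\qquad(x'\in\cB).
\]
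By Lemma~\ref{lem:gap}, $\ip{y}{\bar p}\le\sum_i|y_i|s_i/64\le\mu/32$. By the hypothesis on $\mu$,
\[
\ip{y}{\hat x}=\ip{y^+}{x^+}+\xi\ip{c}{\hat x}\le\ip{y^+}{x^+}+\mu/16.
\]
Since $\frac2{17}+\frac1{34}+\frac1{16}<\frac14$ and $G\ge0$, we conclude that
\[
\ip{y^+}{x'-x^+}+\tfrac12G(x')\le\mu/4\qquad(x'\in\cB).
\]
Adding to this its special case $x'=x^+$ yields
\begin{equation}\label{eq:almost}
\ip{y^+}{x'-x^+}+\tfrac12\bigl(G(x')+G(x^+)\bigr)\le\mu/2.
\end{equation}

Finally, $(S^j_i)^2\ge\xi\,s_i(\bar z^j)$, so \eqref{eq:dom} implies
\[
r^+_i\le\frac{512\cdot16000\,N^2d}{\xi\mu}\sum_j\frac{\tau^j_i}{s_i(\bar z^j)}.
\]
Multiply by $|x'_i-x^+_i|^2$, bound this factor in the $j$th term by $2|\bar z^j_i-x'_i|^2+2|\bar z^j_i-x^+_i|^2$, and sum over $i$. As $1024\cdot16000\le2^{24}$, the result is
\[
\|x'-x^+\|_{r^+}^2\le\frac{\Gamma}{\mu}\bigl(G(x')+G(x^+)\bigr).
\]
Together with \eqref{eq:almost}, this is \eqref{eq:cert} with $\mu/2$ in place of $\mu$.
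\end{proof}

\section{From Certificates to Approximate Optimization}\label{sec:opt}

We now prove Theorem~\ref{thm:sub}, and with it Theorem~\ref{thm:main}. Write $\ell=\log(2m/\eps)$.

\paragraph{The first certificate.}
Let $x=0$, and let $y=c-P_{\ones}c$ be the element of $c+U$ of least Euclidean norm. Then $\|y\|_1\le\sqrt m\,\OPT$. Run \textsc{Choose-Weights} with all replies equal to $\ones$. By Lemma~\ref{lem:weights}, its output $r$ is flat for $s(0)=\ones$, and $\sum_ir_i\le128000Nd\le\Gamma/2$. With $\mu=2\|y\|_1$, each term on the left of \eqref{eq:cert} is at most $\mu/2$. So $(0,y,r)$ is a $\mu$-certificate.

\paragraph{The main loop.}
While $\mu>\eps\ip{c}{x}$, we run a phase and halve $\mu$. Lemma~\ref{lem:gap} gives $\ip{c}{x}\ge\OPT-\mu$, so every phase starts with $\mu>\eps\OPT/2=16\xi\,\OPT$. Hence Lemma~\ref{lem:phase} always applies, and there are $O(\ell)$ phases. At the end, $\|y\|_1\le\ip{c}{x}+\mu\le(1+\eps)\ip{c}{x}$.

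We have $N,L=O(\ell)$ and $B=O(\ell(d/\eps)^{1/3}+1/\eps)$. By Lemmas~\ref{lem:conv} and~\ref{lem:weights}, the whole run uses $O(\ell^5B)$ projections and estimates.

\paragraph{Computing estimates.}
Let $\Pi$ be $\Pi_r$ or $I-\Pi_r$, and let $g_1,\dots,g_K$ be fresh standard Gaussian vectors. For a single coordinate $a$, the mean of $(\Pi g_l)_a^2$ over $l$ is distributed as $\Pi_{aa}\chi^2_K/K$. It is within a factor two of $\Pi_{aa}$ except with probability $2e^{-\Omega(K)}$. Summing over the coordinates of each block gives an estimate, at the price of $K$ projections.

The algorithm requests only polynomially many estimates in $m/\eps$ before it stops or receives a wrong one. So with $K=O(\ell)$, all estimates are correct with probability at least $1-\eps/(2m)$. We choose the constant in $K$ so that this also covers the next two paragraphs. A run with a valid $d$ then evaluates
\begin{equation}\label{eq:total}
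O\bigl(\ell^7(d/\eps)^{1/3}+\ell^6/\eps\bigr)
\end{equation}
projections.

\paragraph{Finding the partition.}
Let $\alpha_i=\tr(\Pi_{\ones})_{ii}$ and $\beta_i=\tr(I-\Pi_{\ones})_{ii}$, so that $\alpha_i+\beta_i=m_i$. Estimate both within a factor two. Put $i$ in $E_U$ if $\hat\alpha_i\le\hat\beta_i$, and in $E_V$ otherwise. Then $m_i\le5\beta_i$ on $E_U$, and $m_i\le5\alpha_i$ on $E_V$.

Let $E_U^*\cup E_V^*$ be a partition of cost $h$. By Lemma~\ref{lem:scores}(a) for that partition, the blocks that we classify differently have total size at most
\[
5\sum_{i\in E_V^*}\beta_i+5\sum_{i\in E_U^*}\alpha_i\le5h.
\]
Moving a block to the other class raises the cost by at most its size. Our partition therefore has cost at most $6h$.

\paragraph{Finding $d$.}
We try $d=1,2,4,\dots$. We abandon a trial if it exceeds the budget \eqref{eq:total}, or if a phase returns a point with a slack below $\xi$. We accept a trial if it ends with $\|y\|_1\le(1+\eps)\ip{c}{x}$. The relations $x\in V$ and $y\in c+U$ hold by construction for any $d$ and any estimates, so an accepted output is always correct. When the estimates are correct, some trial with $d\le12(h+1)$ is accepted. Summing \eqref{eq:total} over these $O(\ell)$ trials gives $O(\ell^7((h/\eps)^{1/3}+1/\eps))$ projections. This completes the proof. \qed

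\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:scores}}\label{app:scores}

\begin{proof}
Let the columns of $Q$ and $Z$ be bases of $U$ and $V$, and let $Q_i,Z_i$ be their rows in block $i$. Then
\[
\Pi_r=r^{-1/2}Q(Q^\top r^{-1}Q)^{-1}Q^\top r^{-1/2},\qquad I-\Pi_r=r^{1/2}Z(Z^\top rZ)^{-1}Z^\top r^{1/2}.
\]

(a) Scaling $r$ changes neither projector. The principal submatrix of $\Pi_r$ on $E_U$ has eigenvalues in $[0,1]$ and rank at most $\dim U|_{E_U}$, so its trace is at most that dimension. The same argument applies to $I-\Pi_r$ on $E_V$.

(b) We have
\begin{align*}
r_i\sigma_i(r)&=\tr\bigl(Q_i(Q^\top r^{-1}Q)^{-1}Q_i^\top\bigr)&&(i\in E_U),\\
\sigma_i(r)/r_i&=\tr\bigl(Z_i(Z^\top rZ)^{-1}Z_i^\top\bigr)&&(i\in E_V).
\end{align*}
Both claims follow because inversion reverses the order of positive definite matrices.

(c) Let $i\in E_U$. Since $\Pi_r$ is an orthogonal projector, its rows in block $i$ have squared Frobenius norm $\sigma_i(r)$. Hence
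\[
\sqrt{r_i}\,|(P_rv)_i|=|(\Pi_rr^{1/2}v)_i|\le\sqrt{\sigma_i(r)}\,\|v\|_r\le\sqrt{r_i}\,s_i\|v\|_r.
\]
For $i\in E_V$, use $I-\Pi_r$ in place of $\Pi_r$.

(d) Take
\[
\Phi(r)=\log\det(Q^\top r^{-1}Q)+\sum_{i\in E_V}m_i\log r_i,
\]
where an empty determinant equals one. By the Cauchy--Binet formula, the determinant is a nonnegative combination of exponentials of linear functions of $\log r$. Its logarithm is therefore convex in $\log r$. The derivative of this logarithm with respect to $\log r_i$ is $-\tr(\Pi_r)_{ii}$. For $i\in E_V$ the second term adds $m_i$, which gives $\tr(I-\Pi_r)_{ii}$.
\end{proof}

\end{document}
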